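# A short proof of the prime decomposition theorem for submodular function minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a submodular function on an $n$-element set $V$, with $f(\emptyset)=0$. Coullard showed that every minimizer of $f$ decomposes into prime sets. She also extended Schrijver's algorithm to compute a pseudoprime decomposition of $V$, a convex certificate for it, and an optimal extreme point of $P:=\{z\in\mathbf R^V : z\le 0;\ z(X)\le f(X)\text{ for all }X\subseteq V\}$. We obtain the existence and the polynomial-time construction of these objects from one rule for refining a chain of sets and one telescoping inequality. The only outside result needed is Schrijver's minimization algorithm, which we call $O(n^2)$ times without modification. The decomposition we compute is prime, and hence also pseudoprime.

## 1 Introduction

Grötschel, Lovász, and Schrijver [7] gave the first polynomial algorithm for minimizing a submodular function. Combinatorial algorithms came later, from Schrijver [11] and from Iwata, Fleischer, and Fujishige [8]. These algorithms certify optimality by a convex combination of greedy vectors.

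While looking for a different certificate, Coullard [2] introduced prime and pseudoprime sets. Her main result has three parts.

1. Every minimizer gives rise to a prime decomposition of the ground set, and every pseudoprime decomposition gives a minimizer [2, Theorem 12, Corollary 13, Theorem 19].
2. Every pseudoprime decomposition has a convex certificate whose vector $x$ has at most one nonzero entry in each block [2, Theorem 26].
3. A decomposition and its certificate can be computed in polynomial time. The blocks are the strong components of the certificate's auxiliary digraph, and the negative part of $x$ is an optimal extreme point of $P$ [2, Sections 6.3–6.5, Theorem 27].

In [2], the first part is reached through lemmas on self minimizers, contraction, and a complementary function $\bar f$. For the third, Schrijver's algorithm is followed by a second exchange algorithm. It moves weight toward a root in each strong component, subdivides components, and lets each element take a turn as root. Distance labels and a five-term lexicographic potential give a bound of $O(n^8)$ iterations. We know of no later proof.

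We reverse the order of the construction, finding the sets first and the vector afterward. Start with a minimizer $S$ and the chain $\emptyset\subseteq S\subseteq V$. Whenever the step between two consecutive members is not prime, insert a set of least value lying strictly between them. Theorem 2 shows that this produces a prime decomposition, however ties are broken. The vector $x$ is then given by a formula, and Theorem 5 proves optimality and extremality from one application of submodularity. Theorem 7 supplies the certificate and identifies the strong components. Theorem 8 assembles the algorithm.

Thus the second exchange algorithm and its convergence proof are no longer needed. Like [2], we take Schrijver's algorithm as given. Any proof of part 3 must include or cite a minimization algorithm, since the output contains a minimizer. Part 1 and the existence of the extreme point use no outside result.

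A small example separates the theorem from classical facts about tight sets and vertices, for which see [1, 5]. Let $V=\{a,b\}$, with $f(\{a\})=-1$, $f(\{b\})=1$, and $f(V)=-2$. The only minimizer is $V$. Our rule inserts $\{a\}$ and gives $x=(-1,-1)$. The point $(-2,0)$ is another optimal extreme point of $P$, but its only tight sets are $\emptyset$ and $V$, and these do not form a pseudoprime decomposition. So the decomposition cannot be read from the lattice of minimizers, or from the tight sets of an arbitrary optimal vertex.

Several ingredients are borrowed. Coullard chooses a nonempty proper subset of least value in order to break up a set that is already prime [2, Theorem 16]; here that choice drives the whole construction. Our extreme point test is the triangular system behind her Theorem 27. The telescoping inequality is the block form of Edmonds' greedy argument [3], and the function $F$ in it is the usual direct sum of minors along a chain [5]. Minimizing over nonempty proper subsets by forcing one element in and another out is standard; see Goemans and Ramakrishnan [6]. Taking those pairs in cyclic order is a device from digraph connectivity [10].

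## 2 Definitions

Throughout, $V$ has $n\ge1$ elements, and $f:2^V\to\mathbf R$ satisfies $f(\emptyset)=0$ and is *submodular*:

$$f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)\quad\text{for all }X,Y\subseteq V.$$

The symbol $\subset$ denotes proper inclusion. For $z\in\mathbf R^V$ we write $z(X):=\sum_{v\in X}z_v$. A point of $P$ is *optimal* if it maximizes $z(V)$ over $P$.

A total order $\prec$ of $V$ determines the *greedy vector* $b^\prec$ of $f$, given by

$$b^\prec_v:=f(\{u:u\preceq v\})-f(\{u:u\prec v\}).$$

A *lower ideal* of $\prec$ is an initial segment $X$. By telescoping, it satisfies $b^\prec(X)=f(X)$. The *auxiliary digraph* of a family of orders has node set $V$, and an arc $(u,v)$ whenever $u$ precedes $v$ in at least one of the orders.

### 2.1 Prime links

A *link* is a pair $(C,D)$ with $C\subset D\subseteq V$. Its *block* is $D-C$, and a set $X$ is *inside* it if $C\subset X\subset D$. The link is *prime* if

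$$f(X)>\max\{f(C),f(D)\}\quad\text{for every }X\text{ inside it}.\tag{1}$$

It is *pseudoprime* if (1) holds with $\ge$ in place of $>$.

This is the definition of [2] in other notation. There, the block is prime with respect to the contraction of $C$ if $f(C\cup B)>f(C)$ and $f(D-B)>f(D)$ whenever $\emptyset\ne B\subset D-C$. Both $C\cup B$ and $D-B$ range over all the sets inside the link. The same translation applies to pseudoprime sets.

### 2.2 Decompositions

Consider a chain

$$\emptyset=C_0\subset C_1\subset\cdots\subset C_p=V,\qquad\text{with blocks }A_i:=C_i-C_{i-1}.\tag{2}$$

It is a *prime (pseudoprime) decomposition through $S$* if every link $(C_{i-1},C_i)$ is prime (pseudoprime), $S=C_k$ for some $k\in\{0,\dots,p\}$, and

$$f(C_0)\ge\cdots\ge f(C_k)\le\cdots\le f(C_p).\tag{3}$$

The blocks are the sets called $S_1,\dots,S_k,T_1,\dots,T_l$ in [2]. An order is *compatible* with the chain if every $C_i$ is one of its lower ideals.

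## 3 Decomposition

Call a link $(C,D)$ *falling* if $f(D)\le f(Y)$ whenever $C\subseteq Y\subseteq D$. Call it *rising* if $f(C)\le f(Y)$ for all such $Y$. Nothing in this section uses submodularity.

### 3.1 Decomposition of minimizers

**Lemma 1** *Let $(C,D)$ be a falling (rising) link that is not prime, and let $X$ have least value among the sets inside it. Then $(C,X)$ and $(X,D)$ are both falling (rising).*

PROOF. Suppose the link is falling. The maximum in (1) is then $f(C)$, and since (1) fails, $f(X)\le f(C)$. Every $Y$ with $C\subset Y\subseteq X$ is inside $(C,D)$, so $f(X)\le f(Y)$. Hence $(C,X)$ is falling. The link $(X,D)$ inherits the property from $(C,D)$. For a rising link, reverse all inclusions. $\square$

We refer to the insertion of such an $X$ as *splitting* the link.

**Theorem 2** *There is a prime decomposition through every minimizer $S$ of $f$.*

PROOF. Begin with the chain $\emptyset\subseteq S\subseteq V$, omitting a repeated set. The link below $S$, if present, is falling, and the link above $S$, if present, is rising. Split links that are not prime until none remains. The process ends because a chain has at most $n+1$ members. By Lemma 1, all links below $S$ are falling and all links above $S$ are rising, which gives (3). $\square$

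### 3.2 Decomposition of prime sets

The same step recovers Theorems 20 and 16 of [2]. This subsection is not used later.

**Proposition 3** *Let $A\subseteq V$ have at least two elements. Among the sets of least value inside $(\emptyset,A)$, let $X$ be inclusionwise minimal.*

1. *If $(\emptyset,A)$ is pseudoprime, then so are $(\emptyset,X)$ and $(X,A)$.*
2. *If $(\emptyset,A)$ is prime and $f(A)\le0$, there is a chain $\emptyset=D_0\subset D_1=X\subset\cdots\subset D_q=A$ of prime links with $f(D_1)=\cdots=f(D_{q-1})>0$. Its last block $L$ satisfies $f(D_i\cup L)\ge f(D_i)$ for $0\le i\le q-2$.*

PROOF. In both cases $f(X)\ge\max\{0,f(A)\}$, so item 1 follows from the choice of $X$. In item 2 we have $f(X)>0$, and minimality makes $(\emptyset,X)$ prime. The link $(X,A)$ is falling, so repeated splitting turns it into prime links along which $f$ does not increase. The sets $D_1,\dots,D_{q-1}$, and the sets $D_i\cup L$ with $i\le q-2$, are inside $(\emptyset,A)$. Their values are therefore at least $f(X)$, which gives the remaining claims. $\square$

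## 4 Polyhedral and Algorithmic Consequences

Given a chain (2), choose any *root* $r_i$ in each block $A_i$. The *rooted vector* $x$ is defined by

$$x_{r_i}:=f(C_i)-f(C_{i-1})\quad(1\le i\le p),\qquad x_v:=0\text{ for all other }v.$$

If $C_{i-1}\subseteq Y\subseteq C_i$, then telescoping gives

$$x(Y)=\begin{cases}f(C_i)&\text{if }r_i\in Y,\\ f(C_{i-1})&\text{if }r_i\notin Y.\end{cases}\tag{4}$$

For $X\subseteq V$, put $X_i:=C_{i-1}\cup(X\cap A_i)$ and

$$F(X):=\sum_{i=1}^p\bigl(f(X_i)-f(C_{i-1})\bigr).$$

Each map $X\mapsto X_i$ preserves unions and intersections, so $F$ is submodular. Also, $F(\emptyset)=0$ and $F(V)=f(V)=x(V)$.

### 4.1 Extreme point solution

**Lemma 4** *If every link of the chain (2) is pseudoprime, then $x(X)\le F(X)\le f(X)$ for all $X\subseteq V$.*

PROOF. By (4), $x(X_i)=f(X_i)$ when $X_i$ is $C_{i-1}$ or $C_i$. Otherwise $X_i$ is inside a pseudoprime link, and (4) gives $x(X_i)\le f(X_i)$. Therefore

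$$\begin{aligned}
x(X)&=\sum_i\bigl(x(X_i)-x(C_{i-1})\bigr)\\
&\le\sum_i\bigl(f(X_i)-f(C_{i-1})\bigr)=F(X)\\
&\le\sum_i\bigl(f(X\cap C_i)-f(X\cap C_{i-1})\bigr)=f(X).
\end{aligned}$$

The last inequality is submodularity for $C_{i-1}$ and $X\cap C_i$, whose union is $X_i$ and whose intersection is $X\cap C_{i-1}$. $\square$

**Theorem 5** *Let $x$ be any rooted vector of a pseudoprime decomposition through $S$, and put $\bar x_v:=\min\{x_v,0\}$. Then $S$ minimizes $f$, and $\bar x$ is an optimal extreme point of $P$.*

PROOF. By (3), $x$ is nonpositive on $S$ and nonnegative off $S$. Hence $\bar x$ agrees with $x$ on $S$ and vanishes elsewhere, and $\bar x(V)=x(S)=f(S)$. Since $\bar x\le x$ and $\bar x\le0$, Lemma 4 gives $\bar x\in P$. For every $z\in P$ and $X\subseteq V$,

$$z(V)\le z(X)\le f(X).$$

Equality holds throughout for $z=\bar x$ and $X=S$, so both are optimal.

The following constraints of $P$ are tight at $\bar x$:

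$$z_v=0\quad(v\notin\{r_1,\dots,r_k\}),\qquad z(C_i)=f(C_i)\quad(1\le i\le k).\tag{5}$$

They determine $z_{r_1},\dots,z_{r_k}$ in turn, so $\bar x$ is their only solution. Thus $\bar x$ is an extreme point. $\square$

Theorems 2 and 5 show that three conditions on $S$ are equivalent: it is a minimizer, some prime decomposition passes through it, and some pseudoprime decomposition passes through it.

Theorem 5 also covers the particular vector $\bar x$ of [2, Theorem 27]. That vector vanishes off $S$, is tight on the members $C_1,\dots,C_k$ of a pseudoprime decomposition, and has at most one nonzero entry in each block. It therefore solves (5) for some choice of roots.

### 4.2 Schrijver's algorithm

We need only the specification of the algorithm.

**Theorem 6 (Schrijver [11])** *Let $h$ be a submodular function on an $m$-element set, with $h(\emptyset)=0$, given by a value oracle. In $O(m^6)$ iterations and strongly polynomial time, one can find a minimizer $U$ of $h$, at most $m$ orders, and a convex combination $y$ of their greedy vectors for $h$, with the following properties: $U$ is a lower ideal of each order, $y\le0$ on $U$, and $y\ge0$ off $U$.*

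### 4.3 Convex certificate and strong components

**Theorem 7** *Let $x$ be any rooted vector of a pseudoprime decomposition. One call of Schrijver's algorithm expresses $x$ as a convex combination of at most $n$ greedy vectors of $f$, all for compatible orders. If the decomposition is prime, then for every such expression the strong components of the auxiliary digraph are exactly the blocks.*

PROOF. Apply Theorem 6 to $h(X):=F(X)-x(X)$. This function is submodular, vanishes at $\emptyset$ and $V$, and is nonnegative by Lemma 4. Since $y(U)=h(U)\ge0$ and $y\le0$ on $U$, the vector $y$ vanishes on $U$. Then $y\ge0$ and $y(V)=h(V)=0$, so $y=0$. The greedy vectors of $h$ are those of $F$ minus $x$. Hence the same orders and weights express $x$ as a convex combination of greedy vectors of $F$.

Make each order compatible by sorting it block by block, keeping the order within each block. Suppose $v\in A_i$ had predecessor set $X$ before sorting. Its predecessor set afterward is $X_i$, and

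$$F(X\cup\{v\})-F(X)=f(X_i\cup\{v\})-f(X_i).$$

So the greedy vector of $F$ for the old order equals the greedy vector of $f$ for the new one. This proves the first claim.

Now suppose the decomposition is prime, and take any such expression for $x$. Fix $v\in A_i$, and let $Y$ be the set of nodes from which $v$ can be reached, including $v$. Compatibility gives $C_{i-1}\subset Y\subseteq C_i$. No arc enters $Y$, so $Y$ is a lower ideal of every order, and $f(Y)=x(Y)$. By (4), this value is $f(C_{i-1})$ or $f(C_i)$. By (1), $Y$ is not inside the link, so $Y=C_i$. Two nodes therefore reach each other exactly when they lie in the same block. $\square$

Together with the signs given by (3), the first claim proves [2, Theorem 26], for every choice of roots. We read the "$\ge1$" in item 6 of that theorem as a misprint for "$\le1$", since the printed version fails for $f\equiv0$.

### 4.4 The Splitting algorithm

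**Input:** A value oracle for $f$ and, optionally, a minimizer $S$.

**Output:** A prime decomposition through a minimizer, a rooted vector $x$, and its convex certificate.

**Step 0:** [Initialize] If no minimizer is supplied, find one, $S$. Form the chain $\emptyset\subseteq S\subseteq V$, omitting a repeated set.

**Step 1:** [Split] While the chain has a link $(C,D)$ that has not been examined, examine it as follows. If $|D-C|=1$, do nothing. Otherwise find a set $X$ of least value inside the link, and insert it if $f(X)\le\max\{f(C),f(D)\}$.

**Step 2:** [Certify] Choose roots, form $x$, and apply Theorem 7.

### 4.5 Correctness and complexity

**Theorem 8** *Let $f$ be submodular on an $n$-element set, with $f(\emptyset)=0$, given by a value oracle. With $O(n^2)$ calls of Schrijver's algorithm, and in strongly polynomial time, the Splitting algorithm finds:*

1. *a prime decomposition through a minimizer $S$, which may be prescribed;*
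2. *a vector $x$ that is nonpositive on $S$, is nonnegative off $S$, and has at most one nonzero entry per block, such that $\bar x$ is an optimal extreme point of $P$;*
3. *an expression of $x$ as a convex combination of at most $n$ greedy vectors for compatible orders, whose auxiliary digraph has the blocks as its strong components.*

PROOF. Steps 0 and 1 carry out the proof of Theorem 2, which gives item 1. Items 2 and 3 follow from Theorems 5 and 7.

To find $X$ in Step 1, list the block as $a_1,\dots,a_m$, with indices modulo $m$. A subset of the block is nonempty and proper exactly when, for some $j$, it contains $a_j$ and omits $a_{j+1}$. So it suffices to minimize $f$ over each of the $m$ families

$$\{Y:\ C\cup\{a_j\}\subseteq Y\subseteq D-\{a_{j+1}\}\}$$

and keep the best answer. After subtracting a constant, each is an ordinary submodular minimization on $m-2$ elements, which is trivial if $m=2$.

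Every examined link either is split or belongs to the final chain. There are fewer than $n$ splits and at most $n$ final links, so Step 1 makes fewer than $2n^2$ calls. Steps 0 and 2 make at most one call each. In the last call, one evaluation of $F-x$ takes $O(n)$ evaluations of $f$ and additions. $\square$

The total is $O(n^8)$ iterations of Schrijver's algorithm. The bound in [2] counts only the work of decomposing a given minimizer $S$. Running our algorithm on the restriction of $f$ to $S$, with $S$ prescribed, gives the same bound $O(|S|^8)$. Vygen [12] proved that Schrijver's algorithm takes only $O(m^5)$ iterations on $m$ elements. Since we call that algorithm unchanged, our two bounds improve at once to $O(n^7)$ and $O(|S|^7)$.

## 5 Conclusions

Only Step 2 involves convex combinations. The decomposition and the extreme point can be computed with $O(n^2)$ calls of any submodular minimization algorithm, including the recent ones of Ene and Nguyen [4] and Kamiyama [9].

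Two questions remain. Can the minimizations in Step 1 share their work, so that the total cost is that of $O(n)$ minimizations or fewer? And does a prime set have a certificate that can be checked in linear time? The second question goes back to [2], whose partial composition results (Theorems 17, 18, and 21) we have neither used nor reproved.

## References

[1] R. E. Bixby, W. H. Cunningham, and D. M. Topkis. The partial order of a polymatroid extreme point. *Math. Oper. Res.* **10** (1985) 367–378.

[2] C. Coullard. The structure of optimal solutions to the submodular function minimization problem. IMA Preprint Series, University of Minnesota (2003).

[3] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and their Applications*, Gordon and Breach (1970) 69–87.

[4] A. Ene and H. L. Nguyen. A faster strongly polynomial time algorithm for submodular function minimization. arXiv:2610.25403.

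[5] S. Fujishige. *Submodular Functions and Optimization*. North-Holland (1991).

[6] M. X. Goemans and V. S. Ramakrishnan. Minimizing submodular functions over families of sets. *Combinatorica* **15** (1995) 499–513.

[7] M. Grötschel, L. Lovász, and A. Schrijver. The ellipsoid method and its consequences in combinatorial optimization. *Combinatorica* **1** (1981) 169–197.

[8] S. Iwata, L. Fleischer, and S. Fujishige. A combinatorial strongly polynomial algorithm for minimizing submodular functions. *J. ACM* **48** (2001) 761–777.

[9] N. Kamiyama. A fully combinatorial submodular function minimization algorithm with priority updates. arXiv:2612.42215.

[10] C. P. Schnorr. Bottlenecks and edge connectivity in unsymmetrical networks. *SIAM J. Comput.* **8** (1979) 265–274.

[11] A. Schrijver. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *J. Combin. Theory Ser. B* **80** (2000) 346–355.

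[12] J. Vygen. A note on Schrijver's submodular function minimization algorithm. *J. Combin. Theory Ser. B* **88** (2003) 399–402.
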